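# Fitting Flats to Points with Outliers, Faster by a Nearly Linear Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\mathbb R^d$ and an integer $m$, we look for the $k$-flat that minimizes the distance to its $m$-th closest point. For constant $d$ and $1\le k\le d-1$, we give a Monte Carlo $(1+\varepsilon)$-approximation with running time $O_\varepsilon((n^{k+1}/m)\log n)$. The best previous bound known to us for $1\le k\le d-2$ is da Fonseca's $O_\varepsilon(n^{k+2}/m)$. We also derandomize the algorithm for every $m$ at a polylogarithmic cost, whereas the previous deterministic bound was $O_\varepsilon(n^{k+2})$. When $m=\Omega(n)$, we obtain deterministic time $O_\varepsilon(n^k\log n)$. For lines, fixed $\varepsilon$, and about $n/2$ outliers, this is optimal in the algebraic computation tree model.

## 1 Introduction

Data often lie close to a low-dimensional flat, except for outliers that may be anywhere. To recover the flat, one needs a measure of fit that ignores these outliers. Let $P$ be a set of $n$ points in $\mathbb R^d$, possibly with repetitions, and let $1\le m\le n$. The *cost* of a $k$-flat $F$ is the $m$-th smallest Euclidean distance from a point of $P$ to $F$. The *flat fitting* problem asks for a $k$-flat whose cost is within a factor $1+\varepsilon$ of the minimum. For $k=1$, this means approximating the thinnest infinite cylinder that contains $m$ points.

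Da Fonseca [9] solved the problem in $O_\varepsilon(n^{k+2}/m)$ Monte Carlo time and in $O_\varepsilon(n^{k+2})$ deterministic time, where $O_\varepsilon$ hides factors polynomial in $1/\varepsilon$. For $m$ a constant fraction of $n$, his Monte Carlo bound is a factor $n$ above the conditional lower bound. As a route to removing this factor, he asked whether a line through the origin can be fitted approximately in near-linear time.

**Our results.** Throughout, $d$ is constant, $1\le k\le d-1$, and $0<\varepsilon\le1$. The model is the real RAM with square roots. We prove the following bounds, with no assumption on the distribution of the points.

| | Previous [9] | This paper |
|---|---|---|
| Monte Carlo | $O_\varepsilon(n^{k+2}/m)$ | $O_\varepsilon((n^{k+1}/m)\log n)$, Theorem 2.7 |
| Deterministic | $O_\varepsilon(n^{k+2})$ | $O_\varepsilon((n^{k+1}/m)\log^{O(1)}n)$, Theorem 3.4 |
| Deterministic, $m=\Omega(n)$ | $O_\varepsilon(n^{k+2})$ | $O_\varepsilon(n^k\log n)$, Theorem 4.1 |

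Up to logarithmic factors, the dependence on $\varepsilon$ is $\varepsilon^{-(k+1)(d-k)}$, as in the main theorem of [9]. We also answer da Fonseca's question affirmatively, in every constant dimension.

For $m$ about $n/2$, the last bound is optimal for $k=1$ and fixed $\varepsilon$ among algebraic computation trees. For $k\ge2$, lowering its exponent would give an algorithm for affine degeneracy testing in $\mathbb R^k$ with exponent below $k$.

**Related work.** The case $k=0$, which we do not consider, has a linear-time approximation [13]. For $k=d-1$, Erickson, Har-Peled, and Mount [8] gave a Monte Carlo algorithm whose running time is $n^d/(m\varepsilon)$ up to logarithmic factors. For hyperplanes, therefore, our Monte Carlo bound has the same polynomial dependence on $n$ and $m$ as theirs, and for $d\ge3$ a worse dependence on $\varepsilon$. Our main contribution in that case is the derandomization.

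Robust kernels [1] reduce the input size when outliers are few. The high-dimensional algorithm of Har-Peled and Varadarajan [14] takes time exponential in $1/\varepsilon$. Ding [7] obtains faster algorithms by allowing additional outliers, whereas we keep $m$ exact.

Several of our ingredients come from earlier work. Sampling an inlier is used in [8, 9, 13], and building a flat from successive far points is used in [9, 14]. Har-Peled, Indyk, and Mahabadi [12] represent the flats through a common subflat by their directions, in order to find the induced flat nearest to a query point. Cardinal and Ooms [6] attack that problem by range counting. Our counting procedure is an offline relative of approximate range searching [3].

The derandomization follows Matoušek's partition-and-reduce scheme for nets [15]. The running time of that scheme includes a large power of $n/m$, so it is too slow for us when $m$ is small. We replace its reduction step by one that costs about $s^{k+1}$ on $s$ points, in any constant dimension.

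Section 2 gives the Monte Carlo algorithm and Section 3 derandomizes it. Section 4 treats the case of many inliers, including lower bounds. Section 5 lists open problems.

## 2 Approximate Algorithm

The algorithm has three steps.

1. Find a small set that contains a point close to the optimal flat.
2. For each point of that set, generate $O_\varepsilon(n^k)$ candidate flats.
3. Group the candidates that share a $(k-1)$-flat, and evaluate each group in near-linear time.

Fix an optimal flat $F^*$ and let $w^*$ be its cost. The *inliers* are $m$ points of $P$ closest to $F^*$. The *tube* $T(F,w)$ is the set of points of $\mathbb R^d$ within distance $w$ of $F$. An *anchor* is any point of $T(F^*,w^*)$, not necessarily in $P$. Unspecified constants depend only on $d$, and logarithms are binary.

Let $p_0,\dots,p_j$ be affinely independent. Write $G_i$ for the affine hull of $p_0,\dots,p_i$, and put $H_i=\operatorname{dist}(p_i,G_{i-1})$. The *box* of the sequence is
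$$\{q:\ \operatorname{dist}(q,G_{i-1})\le 2^kH_i\ \text{ for } 1\le i\le j\}.$$
The sequence is a *chain* if each $p_l$ with $l\ge1$ lies in the box of $p_0,\dots,p_{l-1}$.

**Lemma 2.1.** *Let $F$ be a $k$-flat, and let $p_0,\dots,p_j$ be a chain in $T(F,w)$.*

*(a) Every point $q$ in its box satisfies $\operatorname{dist}(q,F)\le\operatorname{dist}(q,G_j)+O(w)$.*

*(b) If $j=k+1$, then $H_{k+1}=O(w)$.*

*Proof.* Let $v_i=p_i-p_0$, and let $e_1,\dots,e_j$ be the Gram–Schmidt orthonormalization of these vectors. For $y=\sum a_lv_l$ we have
$$y\cdot e_i=a_iH_i+\sum_{l>i}a_l\,v_l\cdot e_i,$$
where $|v_l\cdot e_i|\le\operatorname{dist}(p_l,G_{i-1})\le2^kH_i$. Back substitution gives
$$\max_i|a_i|=O\bigl(\max_i|y\cdot e_i|/H_i\bigr).\tag{1}$$
Also, the component of each $v_i$ orthogonal to $F$ has length at most $2w$.

For (a), let $p_0+y$ be the projection of $q$ onto $G_j$. Then $|y\cdot e_i|\le\operatorname{dist}(q,G_{i-1})\le2^kH_i$, so the $a_i$ are bounded by (1). Hence $p_0+y$ is within $w+2w\sum|a_i|=O(w)$ of $F$.

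For (b), the components of $v_1,\dots,v_{k+1}$ parallel to $F$ are linearly dependent. Thus some combination $y$ has $\max|a_i|=1$ and $\|y\|\le2(k+1)w$. For every $i$ we have $H_{k+1}\le\operatorname{dist}(p_{k+1},G_{i-1})\le2^kH_i$. So (1) yields $1=O(w/H_{k+1})$. □

**Pencils.** The *pencil* of a flat $G$ consists of the flats $F=G+\mathbb Ru$, where $u$ is a unit vector orthogonal to $G$. Represent $F$ by the matrix $z(F)=uu^{\mathsf T}/\sqrt2$, viewed as a point of $\mathbb R^D$ with $D=d^2$. For unit vectors $u,v$,
$$\|uu^{\mathsf T}-vv^{\mathsf T}\|^2/2=1-(u\cdot v)^2,$$
so distances between representatives are sines of angles. For $q\notin G$, put $h_q=\operatorname{dist}(q,G)$, and let $z_q$ represent the member of the pencil through $q$. Then
$$\operatorname{dist}(q,F)=h_q\,\|z_q-z(F)\|.\tag{2}$$

If $G$ has dimension $k-1$, then $u$ ranges over a $(d-k)$-dimensional sphere. The distance between representatives is within a factor $\sqrt2$ of $\min(\|u-v\|,\|u+v\|)$. Consequently, for $0<\eta\le1$, the representatives in a ball of radius $O(\rho)$ can be covered by $O(\eta^{-(d-k)})$ balls of radius $\eta\rho$.

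By (2), we must find a point that lies in many balls of different radii. We use the fair split tree and the well-separated pair decomposition of Callahan and Kosaraju [5]. For a set $Z$ of $N$ distinct points in $\mathbb R^D$, they construct the following in $O(N\log N)$ time.

- A full binary tree whose leaves are the points of $Z$. We identify a node $X$ with its set of leaves, and its *size* $\ell(X)$ is the longest side of its bounding box. The tree has the *packing property*: among disjoint nodes whose parents have size at least $\rho>0$, only $O(1)$ meet any given ball of radius $O(\rho)$.
- A list of $O(N)$ pairs of nodes $\{X,Y\}$ with $\max(\operatorname{diam}X,\operatorname{diam}Y)\le\operatorname{dist}(X,Y)$. Any two distinct points of $Z$ lie on opposite sides of some pair.

A *$\rho$-cluster* is a maximal node of size at most $\rho$. The $\rho$-clusters partition $Z$, and each has diameter at most $\sqrt D\rho$.

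**Lemma 2.2.** *For $z\in Z$ and $\rho\ge0$, one can define a set $\mathcal N(z,\rho)$ of $O(1)$ $\rho$-clusters whose union contains all points of $Z$ within distance $\rho$ of $z$, and only points within distance $O(\rho)$. This set depends on $\rho$ only through which of $O(N)$ fixed critical values are at most $\rho$. After $O(N\log N)$ preprocessing, any $n$ queries $(z,\rho)$, given in order of $\rho$, can be answered in $O(N+n)$ total time.*

*Proof.* For each pair $\{X,Y\}$, choose $x\in X$ and $y\in Y$, and define its *threshold* as
$$\max\{\ell(X),\ \ell(Y),\ \|x-y\|/3\}\le\operatorname{dist}(X,Y).$$
If the threshold is at most $\rho$, then each of $X$ and $Y$ lies within a single $\rho$-cluster. We call these two clusters *adjacent*. Let $\mathcal N(z,\rho)$ consist of the cluster of $z$ and the clusters adjacent to it.

Two points at distance at most $\rho$ lie in equal or adjacent clusters. Adjacent clusters are at distance at most $3\rho$, so packing bounds their number. The critical values are the sizes of the internal nodes and the thresholds.

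We sort the critical values during preprocessing. Ties are broken by putting children before parents and nodes before pairs. To answer the queries, sweep $\rho$ upward, maintaining the clusters and their adjacency lists without duplicates. At a node we merge its two children, and at a pair we add an adjacency.

Whenever a value $\rho$ is being processed, the current parts have size at most $\rho$ and their parents have size at least $\rho$. By packing, all lists have constant length. Each event or query therefore takes $O(1)$ time plus $O(1)$ union–find operations. The unions join consecutive intervals of leaves, so the static-tree structure of Gabow and Tarjan [11] performs all these operations in $O(N+n)$ time. □

**Lemma 2.3.** *Let $G$ be a $(k-1)$-flat.*

*(a) In $O(n\log n)$ time, we can find a member of its pencil whose cost is within a constant factor of the minimum over the pencil.*

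*(b) Given $N$ members of the pencil, $w>0$, and $0<\eta\le1$, we can compute for each member $F$ a number between $|P\cap T(F,w)|$ and $|P\cap T(F,(1+\eta)w)|$. The total time is $O((n+N)\log(n+N)+n\eta^{-(d-k)})$.*

*Proof.* Points on $G$ count toward every member, so we set them aside and add their number to all counts. Sort the remaining points by decreasing $h_q$. For every $w$, this also sorts the radii $\rho_q=w/h_q$.

(a) We may assume that fewer than $m$ points lie on $G$. Apply Lemma 2.2 to the points $z_q$. To test a value $w\ge0$, increment a counter at each node of $\mathcal N(z_q,\rho_q)$, for every $q$. Then sum the counters from the root down. We *accept* $w$ if some leaf has count at least $m$. The test takes $O(n)$ time, and by (2) such a leaf represents a flat of cost $O(w)$.

Let $w_G$ be the minimum cost in the pencil. Among $m$ points within $w_G$ of a best member, let $p$ maximize $h_p$. Each of these points $q\notin G$ satisfies
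$$\|z_q-z_p\|\le w_G/h_q+w_G/h_p\le2w_G/h_q.$$
Hence every $w\ge2w_G$ is accepted.

Let $W$ consist of $0$ and the products $h_q\tau$, where $\tau$ is a critical value. The outcome of the test is constant on $[\alpha,\beta)$ for consecutive $\alpha,\beta\in W$, and also on $[\max W,\infty)$. In particular, $\max W$ is accepted.

If $0$ is accepted, we are done. Otherwise, binary search on ranks finds consecutive values $\alpha<\beta$ such that $\alpha$ is rejected and $\beta$ is accepted. This does not require monotonicity. All of $[\alpha,\beta)$ is rejected, so $\beta\le2w_G$, and we return the flat found for $\beta$. The products form an $O(n)\times O(n)$ matrix with sorted rows and columns, in which an entry of given rank can be selected in $O(n)$ time [10]. The search thus takes $O(n\log n)$ time.

(b) Apply Lemma 2.2 to the points $z_q$ together with the representatives of the given flats. For each $q$, descend from the nodes of $\mathcal N(z_q,\rho_q)$ to the $\eta\rho_q/(2\sqrt D)$-clusters below them. By the covering bound after (2) and by packing, there are $O(\eta^{-(d-k)})$ such clusters. The descent takes time proportional to their number.

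Increment the counter of each such cluster whose first leaf is within $(1+\eta/2)\rho_q$ of $z_q$. The clusters are disjoint and have diameter at most $\eta\rho_q/2$. Hence $q$ is counted once for each leaf within distance $\rho_q$, at most once for any leaf, and never for a leaf beyond distance $(1+\eta)\rho_q$. Summing from the root down and applying (2) gives the result. □

**Constant approximation.** We next enumerate pencils through a given point.

**Lemma 2.4.** *Given $a\in\mathbb R^d$, we can find a $k$-flat of cost $O(w^*+\operatorname{dist}(a,F^*))$ in $O(n^k\log n)$ time.*

*Proof.* For every $(k-1)$-tuple of points of $P$, with repetitions allowed, take the affine hull of the tuple and $a$. Extend it arbitrarily to dimension $k-1$ if necessary, and apply Lemma 2.3(a). Return the best flat found.

For the analysis, put $p_0=a$. For $i=1,\dots,k+1$, let $p_i$ be an inlier farthest from $G_{i-1}$, stopping if that distance is zero. This gives a chain in $T(F^*,w)$, where $w=w^*+\operatorname{dist}(a,F^*)$.

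If the process stops early, all inliers lie on some $G_j$ with $j\le k$, and one of the enumerated pencils contains a flat of cost zero. Otherwise, Lemma 2.1(b) shows that $G_k$ has cost at most $H_{k+1}=O(w)$. This flat belongs to the pencil of $G_{k-1}$, which is enumerated. □

**$(1+\varepsilon)$-approximation.** Fix a point $a$, a radius $w>0$, and $0<\eta\le1$. For each choice of $k$ coordinate axes, write points as $(x,y)\in\mathbb R^k\times\mathbb R^{d-k}$, with $x$ along the chosen axes. Let $P^+$ be $P$ together with the $k$ points obtained by moving $a$ a distance $w$ along each chosen axis.

Let $\Gamma$ be a grid of $O(\eta^{-(d-k)})$ vectors in $\{0\}\times\mathbb R^{d-k}$, including the zero vector. We choose it so that each vector of this subspace with length at most $2(d+1)w$ is within $\eta w/(2k^2+2k+1)$ of $\Gamma$. The *candidates* are the $k$-flats spanned by
$$a+g_0,\ p_1+g_1,\ \dots,\ p_k+g_k\qquad(p_i\in P^+,\ g_i\in\Gamma),$$
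over all choices of axes.

**Lemma 2.5.** *If a $k$-flat $F$ has cost at most $w$ and $\operatorname{dist}(a,F)\le w$, then some candidate has cost at most $(1+\eta)w$. If $a\in F$, we may take $g_0=0$.*

*Proof.* Take a basis matrix for the directions of $F$, and choose the axes giving a $k\times k$ minor of largest absolute value. By Cramer's rule, $F$ is the graph of an affine map $f$ whose linear coefficients lie in $[-1,1]$. Hence every point $q=(x,y)$ satisfies
$$\|y-f(x)\|\le(d+1)\operatorname{dist}(q,F).$$

Translate so that $p_0=a$ is the origin. Let $S$ consist of $P\cap T(F,w)$ and the $k$ added points. All of $S$ is within $2w$ of $F$. Choose $p_1,\dots,p_k\in S$ to maximize $|\det(x(p_1),\dots,x(p_k))|$. The added points ensure that this maximum is positive. By Cramer's rule again, $x(q)$ is a combination of the $x(p_i)$ with coefficients in $[-1,1]$, for every $q\in S$.

For $0\le i\le k$, put $p_i'=(x(p_i),f(x(p_i)))$. Choose $g_i\in\Gamma$ with
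$$\|p_i+g_i-p_i'\|\le\eta w/(2k^2+2k+1).$$
If $a\in F$, then $g_0=0$ works.

Now let $q\in P\cap T(F,w)$, and let $q'$ be its nearest point on $F$. The vector $x(q')-x(q)$ is a combination of the $k$ added points with coefficients in $[-1,1]$. Therefore $x(q')=\sum_{i\ge1}\lambda_ix(p_i)$ with $|\lambda_i|\le k+1$. Setting $\lambda_0=1-\sum_{i\ge1}\lambda_i$, we get
$$q'=\sum_{i=0}^k\lambda_ip_i',\qquad\sum_{i=0}^k|\lambda_i|\le2k^2+2k+1.$$
So the point $\sum\lambda_i(p_i+g_i)$ of the candidate is within $\eta w$ of $q'$, and within $(1+\eta)w$ of $q$. □

Group the candidates by the axes and by their first $k$ spanning points. This gives $O(n^{k-1}\eta^{-k(d-k)})$ groups, each consisting of $O(n\eta^{-(d-k)})$ members of one pencil. Apply Lemma 2.3(b) to every group, with radius $(1+\eta)w$. We call this procedure $\mathrm{Test}(w,\eta)$. It takes time
$$O\bigl(n^k\eta^{-(k+1)(d-k)}\log(n/\eta)\bigr).\tag{3}$$
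The test *succeeds* if some count is at least $m$. It then returns a flat of cost at most $(1+\eta)^2w\le(1+3\eta)w$. If $a$ is an anchor and $w\ge w^*$, success is guaranteed by Lemma 2.5.

Taking $k=1$, $a=g_0=0$, $w=1$, and $\eta=\varepsilon/3$ answers the question in [9]. In $O(n\varepsilon^{-(d-1)}\log(n/\varepsilon))$ time, we either find a line through the origin within distance $1+\varepsilon$ of $m$ points, or conclude that no such line is within distance $1$ of $m$ points.

**Lemma 2.6.** *Given $a\in\mathbb R^d$, we can deterministically compute a $k$-flat in $O(n^k\varepsilon^{-(k+1)(d-k)}\log(n/\varepsilon))$ time. If $a$ is an anchor, its cost is at most $(1+\varepsilon)w^*$.*

*Proof.* Let $U$ be the cost of the flat given by Lemma 2.4, and stop if $U=0$. Set $L=U/C$, with the constant $C$ chosen so that $L\le w^*$ when $a$ is an anchor.

While $U>(1+\varepsilon)L$, run $\mathrm{Test}(w,\eta)$ with
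$$w=\frac{L+U}2,\qquad\eta=\frac{U-L}{12w}.$$
On success, keep the returned flat and set $U=(1+3\eta)w$. On failure, set $L=w$.

The current flat always has cost at most $U$, and $L\le w^*$ remains true if $a$ is an anchor. Each round multiplies $U-L$ by at most $3/4$, while $w$ stays within a constant factor of the initial $U$. Every executed round has $\eta=\Omega(\varepsilon)$. The costs (3) are therefore bounded by a geometric series with the stated sum. □

Every inlier is an anchor, so $\lceil n/m\rceil$ independent random points of $P$ include an anchor with probability at least $1-1/e$. We apply Lemma 2.6 to each of them and keep the best flat.

**Theorem 2.7.** *For constant $d$ and $1\le k\le d-1$, a Monte Carlo algorithm finds a $k$-flat of cost at most $(1+\varepsilon)w^*$, with probability at least $1-1/e$, in time*
$$O\!\left(\frac{n^{k+1}}{m\,\varepsilon^{(k+1)(d-k)}}\,\log\frac n\varepsilon\right).$$

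## 3 Deterministic Algorithm

Randomness was used only to find an anchor. We now construct about $n/m$ points that come close to every tube containing $m$ input points.

The difficulty is that tubes have $(k+1)(d-k)+1$ parameters, so we cannot enumerate the subsets they cut out. We show that a family of total size about $s^{k+1}$ captures a constant fraction of every tube on $s$ points, at all radii simultaneously. Using this family loses a constant factor in both radius and density. We use it for only $O(\log\log n)$ rounds, so the total loss is polylogarithmic. Copies of a point are treated as distinct elements.

**Lemma 3.1.** *There is a constant $C_1$ with the following property. Given a set $Q$ of $s\ge2$ points and an integer $b\ge1$, we can construct in $O(s^{k+1}\log^2s)$ time a family of $b$-element subsets of $Q$, called blocks, of total size $O(s^{k+1}\log s)$. For every $k$-flat $F$ and $w\ge0$, if $T(F,w)$ contains $t$ points of $Q$, then $T(F,C_1w)$ contains at least $t/(C_1b)-C_1\log s$ pairwise disjoint blocks.*

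*Proof.* For every chain $p_0,\dots,p_j$ in $Q$ with $j\le k-1$, let $Q'$ be the set of points of $Q$ in its box. We form two kinds of lists.

1. One list contains $Q'\cap G_j$, in any order.
2. If $j=k-1$, compute $h_q$ and $z_q$ with respect to $G_{k-1}$ for $q\in Q'\setminus G_{k-1}$. Build the fair split tree of the $z_q$, and number the points $q$ in leaf order. For each dyadic interval of these numbers, list its points by increasing $h_q$.

Cut every list into consecutive blocks of $b$ points, discarding the remainder. There are $O(s^k)$ chains, and each contributes lists of total length $O(s\log s)$. This gives the size and time bounds.

Fix $F$ and $w$, and let $S_0=Q\cap T(F,w)$. We may assume $t>0$. We choose a chain in $S_0$ and sets $S_0\supseteq S_1\supseteq\cdots$, maintaining the following invariant for $1\le i\le k$:

> The set $S_i$ has at least $t/2^i$ points and lies in the box of $p_0,\dots,p_{i-1}$. Its distances to $G_{i-1}$ are positive and within a factor $2^i$ of one another.

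Under this invariant, any $p_i\in S_i$ extends the chain, and the extended box still contains $S_i$.

At step $i<k$, define $h_q$ and $z_q$ with respect to $G_{i-1}$. For $i=0$, use $h_q=1$ and $z_q=q$. For any choice of $p_i\in S_i$, equation (2) gives
$$\operatorname{dist}(q,G_i)=h_q\|z_q-z_{p_i}\|\qquad(q\in S_i),$$
and this also holds for $i=0$. Let $\theta$ be the diameter of $\{z_q:q\in S_i\}$.

Suppose that $\theta=0$, and choose any $p_i\in S_i$. Then $S_i\subseteq G_i$, so the first list of the chain $p_0,\dots,p_i$ has at least $t/2^k$ points. By Lemma 2.1(a), this whole list is within $O(w)$ of $F$. Its blocks prove the lemma in this case.

Suppose that $\theta>0$. Every $z_q$ is at distance at least $\theta/2$ from one of the two ends of a diameter. We can therefore choose $p_i\in S_i$, with $z_{p_i}$ one of these ends, so that at least half of the points $q\in S_i$ satisfy
$$\theta/2\le\|z_q-z_{p_i}\|\le\theta.$$
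Let $S_{i+1}$ consist of these points. The invariant is preserved.

It remains to handle the case in which we reach $S_k$. Now define $h_q$ and $z_q$ with respect to $G_{k-1}$. Choose $p_k\in S_k$ farthest from $G_{k-1}$, at distance $h$. Each $q\in S_k$ either lies on $G_k$ or extends the chain $p_0,\dots,p_k$. By Lemma 2.1(b), $\operatorname{dist}(q,G_k)=O(w)$. Since $h_q\ge h/2^k$, all these $z_q$ lie within some distance $\rho=O(w/h)$ of $z_{p_k}$.

Consider the tree built for the chain $p_0,\dots,p_{k-1}$. By packing, one $\rho$-cluster $X$ contains $z_q$ for $\Omega(t)$ points $q\in S_k$. If $\rho=0$, this cluster is a single leaf. Put
$$R=\{q\in Q'\setminus G_{k-1}:\ z_q\in X,\ h_q\le h\}.$$
Then $|R|=\Omega(t)$. Every $q\in R$ lies in the box of $p_0,\dots,p_k$ and satisfies
$$\operatorname{dist}(q,G_k)\le h(1+\sqrt D)\rho=O(w).$$
By Lemma 2.1(a), all of $R$ is within $O(w)$ of $F$.

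The points with $z_q\in X$ form an interval in the numbering. This interval is a disjoint union of $O(\log s)$ dyadic intervals, and $R$ meets the list of each in a prefix. Thus $R$ contains at least $|R|/b-O(\log s)$ disjoint blocks. □

We now thin the point set by a standard greedy argument with exponential weights.

**Lemma 3.2.** *There is a constant $C_2\ge2$ with the following property. Let $Q$ have $s$ points, where $2\le s\le n$, and let $K$ divide $s$. In $O(s^{k+1}\log^2n)$ time, we can select $s/K$ points of $Q$, with repetitions allowed. Whenever a tube $T(F,w)$ around a $k$-flat contains $t$ points of $Q$, the tube $T(F,C_2w)$ contains at least $t/(C_2K)-C_2\log^2n$ selected points.*

*Proof.* Choose an integer $\lambda=\Theta(\log n)$ such that $2^\lambda$ exceeds the size bound in Lemma 3.1. Apply that lemma with $b=4K\lambda$.

A block that has been hit by $i$ selections has weight $2^{-i}$. It is deleted when $i$ reaches $\lambda$. In each of $s/K$ steps, select a point that maximizes the total weight of the blocks containing it.

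If the current total weight is $\Phi$, the selected point lies in blocks of weight at least $b\Phi/s$. So the step multiplies $\Phi$ by at most $1-b/(2s)$. At the end,
$$\Phi\le2^\lambda e^{-b/(2K)}=2^\lambda e^{-2\lambda}<2^{-\lambda}.$$
Hence every block has been hit at least $\lambda$ times. The disjoint blocks of Lemma 3.1 then contain at least $t/(4C_1K)-C_1\lambda\log s$ selected points.

For the running time, maintain the total weight at each point. Every block causes at most $\lambda$ updates to each of its members, for a total of $O(s^{k+1}\log^2n)$. Finding the maxima takes $O(s^2)$ time overall. □

**Lemma 3.3.** *For some $\kappa=\log^{O(1)}n$, we can deterministically compute a set $A\subseteq P$ of at most $(n/m)\log^{O(1)}n$ points in $n(n/m)^k\log^{O(1)}n$ time, with the following property. If $F$ is a $k$-flat and $|P\cap T(F,w)|\ge m$, then $A$ meets $T(F,\kappa w)$.*

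*Proof.* By adding copies of a point, assume that $n\ge4$ is a power of two. Let $\sigma$ be a power of two to be fixed below. Start with $P_0=P$. While $n_i=|P_i|>\sigma$, put
$$x_i=\log(2n/n_i),\qquad K_i=\min\{n_i/\sigma,\ 2^{\lceil x_i/k\rceil}\}.$$
Split $P_i$ arbitrarily into groups of $\sigma K_i$ points. Reduce each group to $\sigma$ points using Lemma 3.2, and let $P_{i+1}$ be the multiset of all selected points. The final set is $A$, and $|A|\le\sigma$.

We have $x_0=1$ and $x_i\le\log(2n)$. Except possibly in the last round, $x_{i+1}\ge(1+1/k)x_i$. The number of rounds is thus at most some $I=O(\log\log n)$ that does not depend on $\sigma$. Set $\kappa=C_2^I$, and let $\sigma$ be the least power of two exceeding $2C_2\kappa(n/m)\log^2n$.

Since $K_i^k=O(n/n_i)$, round $i$ takes time
$$O\!\left(\frac{n_i}{\sigma K_i}(\sigma K_i)^{k+1}\log^2n\right)=O(n\sigma^k\log^2n).$$
This proves the time bound.

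Let $\mu_i$ be the fraction of $P_i$ that lies in $T(F,C_2^iw)$, so that $\mu_0\ge m/n$. Averaging the guarantee of Lemma 3.2 over the groups gives
$$\mu_{i+1}\ge\frac{\mu_i}{C_2}-\frac{C_2\log^2n}{\sigma}.$$
The final fraction is at least $m/(n\kappa)-2C_2(\log^2n)/\sigma$, which is positive. □

**Theorem 3.4.** *For constant $d$, $1\le k\le d-1$, and every $m$, a deterministic algorithm finds a $k$-flat of cost at most $(1+\varepsilon)w^*$ in time*
$$O\!\left(\frac{n^{k+1}\log^{O(1)}n}{m\,\varepsilon^{(k+1)(d-k)}}\,\log\frac n\varepsilon\right).$$

*Proof.* Compute $A$ by Lemma 3.3. This fits within the bound, because $n(n/m)^k\le n^{k+1}/m$. Some $a\in A$ is within $\kappa w^*$ of $F^*$.

Apply Lemma 2.4 to every point of $A$. The least cost $U$ found satisfies $w^*\le U\le C\kappa w^*$ for a constant $C$. If $U=0$, we are done.

Otherwise, cover the ball of radius $\kappa U$ around each point of $A$ by a grid with cells of diameter $U/(C\kappa)\le w^*$. The ball around $a$ meets $F^*$, so some grid vertex is an anchor. There are $O(|A|\kappa^{2d})=(n/m)\log^{O(1)}n$ vertices. Apply Lemma 2.6 to each of them and return the best flat. □

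## 4 Many Inliers

When $m=\Omega(n)$, standard nets suffice and the extra logarithms disappear. Lift each point $q$ to the vector of its coordinates and their products $q_iq_j$, for $i\le j$. The squared distance to any fixed flat becomes an affine function, so tubes become halfspaces.

**Theorem 4.1.** *Let $d$ be constant and $1\le k\le d-1$. If $m\ge\alpha n$ for a constant $\alpha>0$, flat fitting can be solved deterministically in $O_\varepsilon(n^k\log n)$ time. If $k\ge2$ and the number of outliers $r=n-m$ satisfies $2\le r\le n/2$, it can be solved in $O_\varepsilon(n+r^k\log r)$ time.*

*Proof.* In constant dimension, one can deterministically compute in $O(n)$ time a constant-size subset that meets every halfspace containing at least $\alpha n$ of the points [15]. Applied to the lifted points, this gives $O(1)$ points that include an anchor. Lemma 2.6 proves the first claim.

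For the second, we use robust kernels, as suggested in [9]. Agarwal, Har-Peled, and Yu [1] compute in $O_\varepsilon(n+r^2)$ time a subset $Q$ of size $O_\varepsilon(r)$ with the following property. For every affine function, the difference between its $(r+1)$-st largest value and its smallest value on $Q$ is at least $1-\varepsilon$ times the same difference on the whole set.

Apply this to the lifted points, and measure the cost on $Q$ with $r$ outliers. The smallest squared distance on $Q$ is at least that on $P$, which is nonnegative. Hence every flat satisfies
$$(1-\varepsilon)\operatorname{cost}_P^2\le\operatorname{cost}_Q^2\le\operatorname{cost}_P^2.$$
Adding points of $P$ until $|Q|\ge2r$ preserves these inequalities. Apply the first claim to $Q$, and rescale $\varepsilon$ by a constant. □

**Lower bounds.** We recall a reduction of the kind used in [8, 9]. Given $x_1,\dots,x_N\in\mathbb R^k$, take the points $(x_i,1)$ and $N$ copies of the origin in $\mathbb R^{k+1}\subseteq\mathbb R^d$. Set $m=N+k+1$.

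A flat of cost zero must contain the origin and $k+1$ of the points $(x_i,1)$. Such a $k$-flat exists exactly when some $k+1$ of the $x_i$ are affinely dependent. Any multiplicative approximation detects whether the optimum is zero.

For $k=1$, this is element distinctness, which requires algebraic computation trees of depth $\Omega(n\log n)$ [4]. Our algorithm accesses the coordinates only through arithmetic, square roots, and comparisons. Thus Theorem 4.1 is optimal in that model for $k=1$, $m=n/2+2$, and fixed $\varepsilon$.

For $k\ge2$, an $O(n^{k-\delta})$-time approximation for this value of $m$ would test affine degeneracy in $\mathbb R^k$ in $O(N^{k-\delta})$ time. The affine degeneracy conjecture used in [8, 9] excludes this for every $\delta>0$. That conjecture is unproved, and the related integer 3SUM conjecture was recently refuted [2]. None of our upper bounds depends on either conjecture.

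## 5 Conclusions and Open Problems

For $1\le k\le d-1$ and constant $d$, we have replaced a factor $n$ in the Monte Carlo bound of [9] by a logarithm. Randomness can be removed at a polylogarithmic cost for every $m$.

We do not know whether $n^{k+1}/m$ is the right bound when $m$ is polynomially smaller than $n$. It would also be interesting to remove the logarithm in Theorem 4.1 for $k\ge2$, and to reduce the exponent $(k+1)(d-k)$ of $1/\varepsilon$, which equals the dimension of the space of $k$-flats.
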